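# How Inexact Can a Halpern Iteration Be? Near-Tight Dimension-Free Bounds for Every Tolerance Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact Halpern iteration solves a $\frac1L$-co-coercive equation $G(z)=0$ from evaluations whose errors are bounded by prescribed tolerances $\gamma_1,\dots,\gamma_N$. For every such schedule, we determine up to logarithms the smallest residual that any randomized method can guarantee. The errors are adversarial and the dimension is unrestricted. The method knows $L$, the schedule and a bound $D$ on the distance to a solution. The answer is $LD/\Lambda$ for an explicit *effective length* $\Lambda$, which depends on the order of the tolerances. No method guarantees less than $LD/(4\Lambda)$. A randomized Halpern scheme attains $O(LD\ln^2(2\Lambda)/\Lambda)$ with probability $2/3$, and a deterministic one attains $LD\,\Lambda^{-1+o(1)}$. The customary decreasing order turns out to minimize $\Lambda$. For example, the tolerances $\epsilon\sqrt k$, $1\le k\le\lceil LD/\epsilon\rceil$, allow a residual $\widetilde O(\epsilon)$ when interleaved dyadically, but force $\Omega(\epsilon^{2/3})$ when sorted. We also give schedules with typical tolerance of order $k^{-1/2}$ for which the randomized scheme keeps the rate $O(N^{-1})$, and show that the exponent $1/2$ cannot be lowered.

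## 1 Introduction

We study the equation

$$\text{find } z\in\mathbb R^d\ \text{ such that }\ G(z)=0,\tag{1}$$

where $G$ is $\frac1L$-co-coercive and has a zero within distance $D$ of an initial point $z^0$. Fixed-point problems for nonexpansive mappings, smooth convex minimization and proximal reformulations of monotone inclusions all have this form. With $N$ exact evaluations, the Halpern iteration [7] reaches $\|G(z)\|=O(LD/N)$ [10], and this order is optimal [13].

When $G$ contains a projection or a resolvent, it is usually computed by an inner solver. This leads to the inexact iteration

$$\|\tilde z^k-G(z^k)\|\le\gamma_k,\qquad z^{k+1}=\beta_kz^0+(1-\beta_k)\big(z^k-\tfrac1L\tilde z^k\big).\tag{iHI}$$

Improving on Diakonikolas [6], Liang, Xu, Toh and Zhu [9] proved two results for $\beta_k=1/(k+2)$. The tolerances $\gamma_k=\epsilon/\sqrt{k+1}$ give a residual $O(N^{-1})+O(\epsilon)$, and the condition $\sum_kk^2\gamma_k^2<\infty$ preserves the rate $O(N^{-1})$. We ask how far these conditions can be relaxed when the iteration itself may also be changed. Given $\gamma_1,\dots,\gamma_N$, what is the smallest residual that can be guaranteed?

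Later work has improved the analysis of particular iterations. Yang, Lan, Hou, Liang and Toh [18] extended [9] to relaxed and preconditioned proximal steps. For reflected resolvents, they found a summability condition that is necessary and sufficient for their iteration. The inertial iteration of Yang, Jiang, Chi, Cutkosky and Xiao [19] and the inexact dual Halpern iteration of Lee [8] amplify a constant error only by a logarithm. These are the strongest upper bounds for prescribed tolerances that we know; see Table 1. Each of the three general bounds in the table is at least a constant multiple of the median tolerance.

A related line of work assigns a price to accuracy. Van Dessel and Glineur [16] optimize the tolerances within the convergence bound of a fixed method. Paing and Jacot [12] use a randomized multilevel oracle to obtain the optimal total cost of convex minimization when accuracy is expensive. A total cost of the latter kind is unchanged when the tolerances are permuted, so it does not tell us what a given schedule can achieve.

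| Work | Method | Tolerances | Residual |
|---|---|---|---|
| [6] | Halpern | $O(\epsilon/k^2)$ | $O(N^{-1}+\epsilon)$ |
| [9] | Halpern | arbitrary | $O\big(N^{-1}+N^{-1}(\sum_k k^2\gamma_k^2)^{1/2}\big)$ |
| [19] | inertial | arbitrary | $O\big(N^{-1}+N^{-1}\ln N\sum_k\gamma_k\big)$ |
| [8] | dual Halpern | arbitrary | $O\big(N^{-1}+\sum_k\gamma_k/(N-k+1)\big)$ |
| Theorem 3.1 | every method | arbitrary | at least $1/(4\Lambda)$ |
| Theorem 4.1 | randomized | arbitrary | $O(\ln^2(2\Lambda)/\Lambda)$ |
| Theorem 4.3 | deterministic | arbitrary | $\Lambda^{-1+o(1)}$ |

*Table 1. Worst-case residuals after $N$ evaluations, with $L=D=1$ and unrestricted dimension. The effective length $\Lambda$ is defined in (2). The bound of Theorem 4.1 holds with probability $2/3$.*

Our main contribution is a formula for the optimal residual of an arbitrary schedule, accurate up to a squared logarithm. Some logarithmic discrepancy from this formula is unavoidable. The formula identifies the worst arrangement of a given collection of tolerances, which is the monotone one, and a nearly best arrangement, which is dyadic. It also locates the limits of both results of [9]. After rearrangement, the tolerances $\epsilon/\sqrt k$ can be raised to $\epsilon\sqrt k$ at a logarithmic loss, and no further. The rate $O(N^{-1})$ is compatible with a median tolerance of order $N^{-1/2}$, but it requires a positive fraction of the tolerances to be that small.

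Several ingredients are borrowed. Unweighted chains underlie the exact lower bound of [13]. Random frames, dead zones and bounded queries are standard against randomized methods [17, 4], and a chain with these features is used for residual bounds in [20]. Our stages are a proximal variant of recursive regularization [2, 5]. The randomized estimator is the coupled sum of Rhee and Glynn [14]; multilevel estimators are used for related purposes in [1, 12]. The deterministic step is the hybrid proximal step of Solodov and Svaiter [15], and the dyadic order resembles the restart sequence of [11]. The main new ingredient is a chain with unequal masses fitted to the schedule. It turns a failure of greedy scheduling into a hard instance for all methods.

Section 2 fixes the model, and Section 3 states the lower bound. Section 4 presents the two Halpern schemes. Section 5 applies the bounds to the choice and order of tolerances, and Section 6 concludes. The technical lemmas and proofs are in the appendices.

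## 2 Notation and Definitions

Norms are Euclidean, $[N]=\{1,\dots,N\}$, and $\pi(k)$ is the largest power of two dividing $k$. The letters $c,C$ denote positive absolute constants. We translate the initial point to $z^0=0$.

**Co-coercive mappings.** A mapping $G:\mathbb R^d\to\mathbb R^d$ is $\frac1L$-co-coercive if

$$\langle G(z)-G(z'),z-z'\rangle\ge\tfrac1L\|G(z)-G(z')\|^2\qquad\text{for all }z,z'.$$

Equivalently, $I-\frac2LG$ is nonexpansive. In that case $G$ is maximally monotone and $L$-Lipschitz, and $I-\frac1LG$ is firmly nonexpansive. Each resolvent $J_{\lambda G}=(I+\lambda G)^{-1}$ is everywhere defined and nonexpansive [3]. We write $\mathcal G_d(L,D)$ for the class of such mappings with a zero of norm at most $D$. They satisfy $\|G(0)\|\le LD$.

**Schedules and oracles.** A schedule is a vector $\gamma\in[0,\infty)^N$. An oracle for $G$ answers the $k$-th query $z^k$ with a vector within distance $\gamma_k$ of $G(z^k)$. The answer may depend on $z^1,\dots,z^k$. A method knows $d,L,D,\gamma$, makes $N$ adaptive queries and returns a point $\hat z$. All rules are measurable, and no span condition is imposed.

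**Optimal residuals.** Let $\mathcal E(\gamma)$ be the infimum of all $\epsilon$ with the following property: for every $d$, some randomized method achieves $\|G(\hat z)\|\le\epsilon$ with probability at least $2/3$, for every $G\in\mathcal G_d(L,D)$ and every oracle. Restricting to deterministic methods defines $\mathcal E_{\rm det}(\gamma)\ge\mathcal E(\gamma)$.

**Effective length.** A *cut* is a set $S=\{k_1<\dots<k_{n-1}\}\subseteq[N]$, possibly empty. With $k_0=0$ and $k_n=N+1$, its $n=|S|+1$ *gaps* are

$$I_i=\{k:\ k_{i-1}<k<k_i\},\qquad i\in[n].$$

Put $\gamma(I)=\min_{k\in I}\gamma_k$, with the conventions $\gamma(\emptyset)=\infty$, $1/\infty=0$ and $1/0=\infty$. For $0<p\le2$, define

$$\Lambda_p(\gamma)=\min_{S\subseteq[N]}\left\{n+\Bigg(\sum_{i=1}^n\Big(\frac{LD}{\gamma(I_i)}\Big)^p\Bigg)^{\frac{2}{2+p}}\right\},\qquad\Lambda(\gamma)=\Lambda_2(\gamma).\tag{2}$$

We call $\Lambda$ the effective length. The cut $S=[N]$ shows that $1\le\Lambda_p\le N+1$. A constant tolerance $\delta$ has $\Lambda=1+\min\{N,LD/\delta\}$.

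## 3 A lower bound for every tolerance schedule

A cut describes a strategy for the adversary. At each index of the cut it answers exactly and gives away one direction of the solution. Inside a gap it conceals the next direction, so the signal in that direction must be below every tolerance of the gap. A weaker signal uses more of the distance $D$, and this is accounted for by the sum in (2). The following theorem is proved in Appendix B.1.

**Theorem 3.1.** *Let $\gamma\in[0,\infty)^N$ and $d\ge33(N+1)^5$. For every randomized method there are $G\in\mathcal G_d(L,D)$ and an oracle such that $\|G(\hat z)\|\ge LD/(4\Lambda(\gamma))$ with probability at least $1/2$. Hence*

$$\mathcal E(\gamma)\ge\frac{LD}{4\Lambda(\gamma)}.$$

The theorem also applies when the errors come only from a resolvent. Indeed, the firmly nonexpansive mapping $I-\frac1LG$ equals $J_{E/L}$ for some maximally monotone $E$ [3]. Thus $G$ is the forward-backward residual of [9, Section 4] with $F=0$ and $\alpha=1/L$.

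## 4 Stagewise inexact Halpern iterations

We first design *requesting methods*, which choose a tolerance $\delta>0$ with each query. To run one on a prescribed schedule, we place each request at the next available index $k$ with $\gamma_k\le\delta$. Skipped indices are spent on dummy queries at $0$. If a request cannot be placed, the run aborts and returns $0$.

Given $0<\epsilon\le LD$, set

$$\kappa=LD/\epsilon,\qquad R=\lceil\log_4\kappa\rceil,\qquad\lambda_j=4^{R-j}/L.$$

Choose stage accuracies $\epsilon_j>0$ with $\sum_{j=0}^R\epsilon_j^2\le\epsilon^2$. Starting from $c_0=s_0=0$, perform the following for $j=0,\dots,R$:

$$\begin{cases}\text{starting at }s_j,\text{ compute an approximation }c_{j+1}\text{ of }y_j:=J_{\lambda_jG}(c_j),\\[2pt] s_{j+1}=c_{j+1}+\frac14(c_{j+1}-c_j).\end{cases}\tag{sHI}$$

The output is $c_{R+1}$. Each stage is a Halpern iteration with anchor $c_j$ and a constant anchoring weight.

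### 4.1 A randomized scheme

Fix weights $\omega_0\ge\dots\ge\omega_R>0$ with $\sum_i\omega_i\le1$, and let $\epsilon_j=\epsilon\sqrt{\omega_j}$. In stage $j$, put $h=R-j$, $\beta=1/(4^h+1)$ and $x^0=s_j$. The point $c_{j+1}$ is the result of $6/\beta$ steps of

$$x^{k+1}=\beta c_j+(1-\beta)\big(x^k-\tfrac1L\hat g^k\big).\tag{rHI}$$

To form $\hat g^k$, draw a fresh $H\in\{0,\dots,h\}$ with $\mathbb P(H\ge\ell)=4^{-\ell}$ for $0\le\ell\le h$. For $\ell=0,\dots,H$, in this order, request an approximation $v_\ell$ of $G(x^k)$ with tolerance $\delta_\ell$, and combine the answers as follows:

$$\delta_\ell=\tfrac14\,\epsilon_j\sqrt{\omega_\ell}\;2^{h-\ell},\qquad\hat g^k=v_0+\sum_{\ell=1}^H4^\ell(v_\ell-v_{\ell-1}).\tag{3}$$

When the oracle answers, it does not know whether a more accurate request at the same point will follow. This is why the estimator works against adaptive errors. Appendix B.2 proves the resulting guarantee.

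**Theorem 4.1.** *For every schedule $\gamma$,*

$$\mathcal E(\gamma)\le C\,\frac{LD\,\ln^2(2\Lambda(\gamma))}{\Lambda(\gamma)}.\tag{4}$$

*Moreover, for every $p\in(0,2)$ there is a constant $C_p$, depending only on $p$, such that*

$$\mathcal E(\gamma)\le C_p\,\frac{LD}{\Lambda_p(\gamma)}.\tag{5}$$

For (4) alone, the iteration of [19] could take the place of (sHI). We use stages because they also yield the logarithm-free bound (5) and the deterministic result below. The logarithm in (4) cannot be removed entirely, as shown in Appendix B.3.

**Proposition 4.2.** *There are schedules with arbitrarily large $\Lambda$ for which $\mathcal E(\gamma)\ge c\,LD\sqrt{\ln\Lambda}/\Lambda$.*

### 4.2 A deterministic scheme

A deterministic method cannot hide which answers it will check. It can instead use crude evaluations to locate a point at which one accurate evaluation supports a long step.

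In stage $j$, take an integer $q\ge2$, and put $\beta=1/q$, $\nu=\beta\lambda_j$ and $x^0=s_j$. The point $c_{j+1}$ is the result of $6q$ steps of

$$\begin{cases}\bar x^k=\beta c_j+(1-\beta)x^k,\\[2pt] \text{find }w^k\text{ with }\ \|G(w^k)+(w^k-\bar x^k)/\nu\|\le\rho:=\tfrac12\sqrt q\,\epsilon_j,\\[2pt] \text{request }v^k\text{ with }\ \|v^k-G(w^k)\|\le\tfrac12\epsilon_j,\\[2pt] x^{k+1}=\bar x^k-\nu v^k.\end{cases}\tag{dHI}$$

The second line is again a problem of type (1). For large $q$ it is better conditioned and has a looser target. Solving it recursively gives the next theorem, proved in Appendix B.4.

**Theorem 4.3.** *For every schedule $\gamma$, with $\ell_0=\ln(16\Lambda(\gamma))$,*

$$\mathcal E_{\rm det}(\gamma)\le\frac{LD}{\Lambda(\gamma)}\exp\big(C\sqrt{\ell_0\ln\ell_0}\big).$$

## 5 Choosing and ordering the tolerances

### 5.1 The worst and the best order

Let $\gamma_{(1)}\le\dots\le\gamma_{(N)}$ be the sorted tolerances, and put $\gamma_{(N+1)}=\infty$. Define

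$$\Lambda_-=\min_{m\in[N+1]}\Big\{m+\frac{LD}{\gamma_{(m)}}\Big\},\qquad\Lambda_+=\min_{m\in[N+1]}\Big\{m+\frac{LD\sqrt m}{\gamma_{(m)}}\Big\}.$$

To obtain a *dyadic order*, rank the indices $k\in[N]$ by decreasing $\pi(k)$, breaking ties arbitrarily. Then give the tolerance $\gamma_{(m)}$ to the index of rank $m$. The next two results are proved in Appendix B.5.

**Theorem 5.1.** *Every order of the tolerances satisfies $\Lambda_-\le\Lambda\le\Lambda_+$. Both monotone orders have $\Lambda=\Lambda_-$. Every dyadic order has $\Lambda\ge\Lambda_+/16$.*

Thus, up to the logarithmic factor in (4), tightening the tolerance progressively is the least useful way to arrange a given collection of evaluations.

**Corollary 5.2.** *Let $0<\epsilon\le LD$.*

1. *If $\mathcal E(\gamma)\le\epsilon$, then $\gamma_{(m)}\le8\epsilon\sqrt m$ for every integer $1\le m\le LD/(8\epsilon)$. If $\gamma$ is also monotone, then $\gamma_{(m)}\le8\epsilon$ for these $m$.*
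2. *Let $N=\lceil LD/\epsilon\rceil$ and $\gamma_{(m)}=\epsilon\sqrt m$ for $m\in[N]$. In a dyadic order, $\mathcal E(\gamma)\le C\epsilon\ln^2(2N)$. In a monotone order, $\mathcal E(\gamma)\ge\frac1{12}(LD)^{1/3}\epsilon^{2/3}$.*

### 5.2 Tolerances that preserve the optimal rate

Now fix $L$, $D$ and an infinite sequence of tolerances, and write $\gamma^N=(\gamma_1,\dots,\gamma_N)$. As before, the method may depend on $N$. The following corollary is proved in Appendix B.6.

**Corollary 5.3.**

1. *The rate $\mathcal E(\gamma^N)=O(N^{-1})$ requires $\Lambda_2(\gamma^N)=\Omega(N)$. It holds whenever $\Lambda_p(\gamma^N)=\Omega(N)$ for some $p\in(0,2)$.*
2. *If $\sum_kk^2\gamma_k^2<\infty$, then $\Lambda_1(\gamma^N)=\Omega(N)$.*
3. *Let $\gamma_k=LD\,k^{-a}\pi(k)^{-b}$ with $a\ge0$ and $b>1/2$. Then, with constants depending only on $a$ and $b$,*
$$\mathcal E(\gamma^N)=\Theta(LD\,N^{-r}),\qquad r=\min\Big\{1,\frac{2a+2b}{1+2b}\Big\}.$$

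By part 2, our sufficient condition includes every sequence allowed by the summability condition of [9]. Part 3 with $a=1/2$ gives the rate $O(N^{-1})$ with typical tolerance of order $k^{-1/2}$, since at most a fraction $2^{-s}$ of the indices have $\pi(k)\ge2^s$. For comparison, the power schedules of [9] need an exponent above $3/2$.

The exponent $1/2$ cannot be lowered by any schedule. By Corollary 5.2(1), the rate $O(N^{-1})$ forces a positive fraction of the first $N$ tolerances to be $O(N^{-1/2})$.

## 6 Conclusions

For co-coercive equations in unrestricted dimension, the effective length determines the optimal randomized residual of every prescribed schedule up to a squared logarithm. It determines the deterministic residual up to a subpolynomial factor. In the worst case, accurate evaluations must be spread through the run for crude ones to give a polynomial gain.

We have not determined the exact logarithmic loss in (4); its worst-case exponent lies between $1/2$ and $2$. We also do not show that the factor in Theorem 4.3 is necessary. Finally, our upper bounds assume co-coercivity, so we make no claim for the general distributionally robust min-max problems of [9]. The saddle operator of a smooth convex-concave function need not be co-coercive, as $f(x,y)=xy$ shows.

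## References

[1] A. Alacaoglu, D. Kim, S. J. Wright. Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity. ICML, 2024.

[2] Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.

[3] H. H. Bauschke, P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

[4] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program. 184, 2020.

[5] L. Chen, L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. J. Mach. Learn. Res. 25, 2024.

[6] J. Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. COLT, 2020.

[7] B. Halpern. Fixed points of nonexpanding maps. Bull. Amer. Math. Soc. 73, 1967.

[8] J. Lee. Optimal oracle complexity of dual Halpern iteration in normed spaces. arXiv:2610.26484, 2026.

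[9] L. Liang, Z. Xu, K.-C. Toh, J.-J. Zhu. An inexact Halpern iteration with application to distributionally robust optimization. J. Optim. Theory Appl., 2025. arXiv:2402.06033.

[10] F. Lieder. On the convergence rate of the Halpern-iteration. Optim. Lett. 15, 2021.

[11] M. Luby, A. Sinclair, D. Zuckerman. Optimal speedup of Las Vegas algorithms. Inform. Process. Lett. 47, 1993.

[12] A. Paing, A. Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418, 2026.

[13] J. Park, E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. ICML, 2022.

[14] C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. Oper. Res. 63, 2015.

[15] M. V. Solodov, B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. 7, 1999.

[16] G. Van Dessel, F. Glineur. Optimal inexactness schedules for tunable oracle based methods. arXiv:2309.07787, 2023.

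[17] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[18] L. Yang, H. Lan, D. Hou, L. Liang, K.-C. Toh. An inexact Halpern-accelerated preconditioned generalized proximal point algorithm for the maximal monotone inclusion problem. arXiv:2610.05742, 2026.

[19] T. Yang, T. Jiang, Y. Chi, A. Cutkosky, L. Xiao. Stochastic inertial Krasnosel'skii–Mann iteration achieves near-optimal sample complexity. arXiv:2609.28543, 2026.

[20] Minimax round complexity of delayed first-order methods for monotone variational inequalities. arXiv:2612.09460, 2026.

## Appendix A. Technical lemmas and proofs

We begin with the hard instance. Take masses $w_1,\dots,w_n\ge1$ with $\sum_iw_i\le W$, and orthonormal vectors $u_1,\dots,u_n\in\mathbb R^d$. Let $P$ be the projection onto the ball of radius $2D$ about $0$. Put $\eta=D/\sqrt W$ and $\tau=\eta/(2W)$. Define $\phi_0\equiv\eta$ and, for $i\in[n]$,

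$$t_i(z)=\frac{\langle u_i,Pz\rangle}{\sqrt{w_i}},\qquad\phi_i(z)=\min\big\{\max\{t_i(z)-\tau,0\},\eta\big\}.$$

For $0\le m\le n$, set

$$T_m(z)=\sum_{i=1}^m\frac{(w_i-1)\phi_i(z)+\phi_{i-1}(z)}{\sqrt{w_i}}\,u_i,\qquad G_m=\frac L2(I-T_m).\tag{6}$$

The mapping $G_m$ depends on the frame only through $u_1,\dots,u_m$.

**Lemma A.1.** *We have $G_n\in\mathcal G_d(L,D)$. If $\phi_n(z)=0$, then $\|G_n(z)\|\ge LD/(4W)$.*

*Proof.* Let $\Delta_i=\phi_i(z)-\phi_i(z')$, so that $\Delta_0=0$. By convexity of the square,

$$\begin{aligned}\|T_n(z)-T_n(z')\|^2&=\sum_{i=1}^nw_i\Big(\frac{(w_i-1)\Delta_i+\Delta_{i-1}}{w_i}\Big)^2\le\sum_{i=1}^n\big((w_i-1)\Delta_i^2+\Delta_{i-1}^2\big)\\&\le\sum_{i=1}^nw_i\Delta_i^2\le\sum_{i=1}^n\langle u_i,Pz-Pz'\rangle^2\le\|z-z'\|^2.\end{aligned}$$

Hence $G_n$ is $\frac1L$-co-coercive. Also $\|T_n(z)\|^2\le\eta^2\sum_iw_i\le D^2$ for all $z$. By Brouwer's theorem, $T_n$ has a fixed point of norm at most $D$.

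Suppose $\phi_n(z)=0$. If $\|z\|>2D$, then $\|G_n(z)\|\ge LD/2$, which suffices. Otherwise $Pz=z$, and

$$\sqrt{w_i}\,\langle u_i,z-T_n(z)\rangle=w_i(t_i-\phi_i)+\phi_i-\phi_{i-1}.$$

Let $j\in\{0,\dots,n-1\}$ be the last index with $\phi_j=\eta$. For $i>j$ we have $\phi_i<\eta$, and so $t_i-\phi_i\le\tau$. Summing over $i>j$ gives

$$\Big\langle\sum_{i>j}\sqrt{w_i}\,u_i,\ z-T_n(z)\Big\rangle\le\tau W-\eta=-\frac\eta2.$$

By the Cauchy–Schwarz inequality, $\|z-T_n(z)\|\ge\eta/(2\sqrt W)=D/(2W)$. ∎

The next lemma connects requesting methods to (2). For the analysis, we continue an aborted run by answering all remaining requests exactly. In this *completed run*, each answer meets the requested tolerance and is a function of the requests made so far. If the run requests the tolerances $\delta^1,\dots,\delta^t$, its *load* is

$$\mathcal L_p=t+\Big(\sum_{i=1}^t(LD/\delta^i)^p\Big)^{2/(2+p)}.$$

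**Lemma A.2.** *If the run on the schedule $\gamma$ aborts, then the completed run has $\mathcal L_p\ge\Lambda_p(\gamma)$.*

*Proof.* Let request $n$ be the first that cannot be placed. Let $S$ consist of the indices used by the first $n-1$ requests. For each $i\in[n]$, request $i$ skipped every index of the gap $I_i$. Hence $\gamma(I_i)>\delta^i$, and the value of $S$ in (2) is at most $\mathcal L_p$. ∎

We next show that the errors of the stages of (sHI) add in squares. Call stage $j$ *successful* if

$$\mathbb E\|c_{j+1}-y_j\|^2\le e^{-6}\,\mathbb E\|s_j-y_j\|^2+\lambda_j^2\epsilon_j^2.\tag{7}$$

For a deterministic method the expectations can be omitted.

**Lemma A.3.** *Let $G\in\mathcal G_d(L,D)$. If all stages before stage $j$ are successful, then $\mathbb E\|s_j-y_j\|^2\le265\lambda_j^2\epsilon^2$. If all stages are successful, then $\mathbb E\|G(c_{R+1})\|^2\le100\epsilon^2$.*

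*Proof.* Write

$$g_j=G(y_j)=\frac{c_j-y_j}{\lambda_j},\qquad\xi_j=\frac{c_{j+1}-y_j}{\lambda_j},\qquad\Delta_j=g_j-g_{j-1}.$$

Let $z^*$ be a zero with $\|z^*\|\le D$. Since $y_0=-\lambda_0g_0$ and $\langle g_0,y_0-z^*\rangle\ge0$, we have $\|g_0\|\le D/\lambda_0\le\epsilon$. Also $s_0-y_0=\lambda_0g_0$. For $j\ge1$, the relation $\lambda_{j-1}=4\lambda_j$ gives

$$y_j-y_{j-1}=\lambda_j(4\xi_{j-1}-g_j),\qquad s_j-y_j=\lambda_j(\Delta_j+\xi_{j-1}).\tag{8}$$

Monotonicity and the first identity imply

$$\|g_j\|^2-\|g_{j-1}\|^2+\|\Delta_j\|^2=2\langle\Delta_j,g_j\rangle\le8\langle\Delta_j,\xi_{j-1}\rangle\le\tfrac12\|\Delta_j\|^2+32\|\xi_{j-1}\|^2.$$

Put $V_j=\sum_{i<j}\mathbb E\|\xi_i\|^2$. Summation yields

$$\mathbb E\|g_j\|^2+\tfrac12\sum_{i=1}^j\mathbb E\|\Delta_i\|^2\le\epsilon^2+32V_j.\tag{9}$$

The second identity in (8) then gives

$$\sum_{i=0}^j\frac{\mathbb E\|s_i-y_i\|^2}{\lambda_i^2}\le\epsilon^2+2\sum_{i=1}^j\mathbb E\|\Delta_i\|^2+2V_j\le5\epsilon^2+130V_j.\tag{10}$$

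If stages $0,\dots,j$ are successful, (7) and (10) imply

$$V_{j+1}\le e^{-6}(5\epsilon^2+130V_j)+\epsilon^2.$$

Since $V_0=0$ and $e^6>265$, induction shows that $V_j\le2\epsilon^2$ whenever all stages before $j$ are successful. The first claim now follows from (10).

Finally, $L\lambda_R=1$ gives $\|G(c_{R+1})\|\le\|g_R\|+\|\xi_R\|$. By (9), the root mean square of the right side is at most $(\sqrt{65}+\sqrt2)\epsilon<10\epsilon$. ∎

Both inner iterations produce successful stages. Below, $\mathbb E_k$ denotes expectation conditional on the history before step $k$.

**Lemma A.4.** *Consider stage $j$ in either of the following cases.*

1. *The stage uses (rHI), where $\|\mathbb E_k\hat g^k-G(x^k)\|\le\theta$, $\ \mathbb E_k\|\hat g^k-\mathbb E_k\hat g^k\|^2\le\sigma^2$ and $\theta^2+\beta\sigma^2\le\epsilon_j^2$.*
2. *The stage uses (dHI).*

*Then each step satisfies*

$$\mathbb E_k\|x^{k+1}-y_j\|^2\le(1-\beta)\|x^k-y_j\|^2+\beta\lambda_j^2\epsilon_j^2,\tag{11}$$

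*and the stage is successful.*

*Proof.* Write $y=y_j$ and $\lambda=\lambda_j$, so that $c_j=y+\lambda G(y)$. In both cases we use the inequality

$$\|u+v\|^2\le\frac{\|u\|^2}{1-\beta}+\frac{\|v\|^2}{\beta}.$$

In case 1, $(1-\beta)/L=\beta\lambda$. Hence $y=\beta c_j+(1-\beta)(y-\frac1LG(y))$. Since $I-\frac1LG$ is nonexpansive,

$$\begin{aligned}\mathbb E_k\|x^{k+1}-y\|^2&\le(1-\beta)^2\Big(\frac{\|x^k-y\|^2}{1-\beta}+\frac{\theta^2}{\beta L^2}+\frac{\sigma^2}{L^2}\Big)\\&=(1-\beta)\|x^k-y\|^2+\beta\lambda^2(\theta^2+\beta\sigma^2).\end{aligned}$$

In case 2, put $u=\bar x^k-\nu G(w^k)-y$ and $\Delta=\nu(G(w^k)-G(y))$. Then $u+\Delta=(1-\beta)(x^k-y)$. Also $u=w^k-y+\zeta$ for some $\zeta$ with $\|\zeta\|\le\nu\rho$. By monotonicity,

$$\|u+\Delta\|^2\ge\|u\|^2+2\langle\zeta,\Delta\rangle+\|\Delta\|^2\ge\|u\|^2-\nu^2\rho^2.$$

The vector $x^{k+1}-y$ differs from $u$ by at most $\nu\epsilon_j/2$. Using $\nu=\beta\lambda$ and $\beta\le1/2$, we obtain

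$$\|x^{k+1}-y\|^2\le(1-\beta)\|x^k-y\|^2+\beta\lambda^2\big(2\beta\rho^2+\tfrac14\epsilon_j^2\big).$$

The last bracket equals $\frac34\epsilon_j^2$. This proves (11) in both cases, and $6/\beta$ applications of (11) give (7). ∎

**Lemma A.5.** *In a completed run, the estimator (3) satisfies the conditions of Lemma A.4(1).*

*Proof.* Condition on the history before the step. Let $v_0,\dots,v_h$ be the answers that would be received if $H=h$. These vectors are determined by that history. For every value of $H$, the method receives their initial segment $v_0,\dots,v_H$, because an answer cannot depend on later requests.

The variables $X_\ell=4^\ell\mathbf 1_{\{H\ge\ell\}}$ form a martingale with $X_0=1$ and $\mathbb EX_\ell^2=4^\ell$. Summation by parts gives

$$\hat g^k-v_h=\sum_{\ell=1}^h(X_\ell-1)(v_\ell-v_{\ell-1})=\sum_{\ell=0}^{h-1}(X_{\ell+1}-X_\ell)(v_h-v_\ell).$$

Thus $\mathbb E_k\hat g^k=v_h$, and we may take $\theta=\epsilon_j/4$. The martingale increments are orthogonal, and $\|v_h-v_\ell\|\le2\delta_\ell$. Therefore

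$$\mathbb E_k\|\hat g^k-v_h\|^2\le12\sum_{\ell=0}^{h-1}4^\ell\delta_\ell^2\le\tfrac34\,4^h\epsilon_j^2=:\sigma^2.$$

Since $\beta4^h\le1$, we have $\theta^2+\beta\sigma^2\le\frac{13}{16}\epsilon_j^2$. ∎

The last lemma sets up the deterministic recursion. Let $\mathsf P(\kappa,M)$ denote the following statement. Whenever $LD\le\kappa\epsilon$, there is a deterministic requesting method that finds a point with $\|G\|\le10\epsilon$ for every $G\in\mathcal G_d(L,D)$, and whose requests always satisfy

$$\sum_i\Big(\frac1\kappa+\frac{\epsilon^2}{(\delta^i)^2}\Big)\le M.\tag{12}$$

By translation, such a method can start at any point within distance $D$ of a zero.

**Lemma A.6.** *The statement $\mathsf P(40,2200)$ holds. If $\kappa'\ge40$, $Q\ge2$ is an integer and $\kappa=Q\kappa'$, then $\mathsf P(\kappa',M)$ implies $\mathsf P\big(\kappa,\,C(M+Q)\ln^3\kappa\big)$.*

*Proof.* Increasing $L$ if necessary, we may assume $LD=\kappa\epsilon$. We use (sHI) with $\epsilon_j=\epsilon/\sqrt{R+1}$.

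For $\kappa=40$ we have $R=3$. Run (rHI) with $\hat g^k$ given by a single request of tolerance $\epsilon/2$. Lemmas A.4 and A.3 apply, with $\sigma=0$. There are $6(65+17+5+2)=534$ requests, so the sum in (12) is below $2200$.

For the induction step, use (dHI) with $q=160Q$. Since $L\lambda_j<4\kappa$, we have $L\nu\le\kappa'/40$, and therefore

$$20(L\nu+1)\le\kappa'.\tag{13}$$

*Finding $w^k$.* Consider $G'(w)=G(w)+(w-\bar x^k)/\nu$. This mapping is $\frac1\nu$-strongly monotone. It is also $(L+\frac1\nu)^{-1}$-co-coercive, because

$$\|u+v\|^2\le\big(L+\tfrac1\nu\big)\big(\tfrac1L\|u\|^2+\nu\|v\|^2\big).$$

A request for $G'$ amounts to a request for $G$ with the same tolerance.

The zero of $G'$ is $w^*=J_{\nu G}(\bar x^k)$. We have $y_j=J_{\nu G}(y_j+\nu G(y_j))$ and

$$\bar x^k=y_j+\nu G(y_j)+(1-\beta)(x^k-y_j).$$

Nonexpansiveness of the resolvent gives $\|w^*-y_j\|\le\|x^k-y_j\|$. Assume inductively that all earlier steps and stages have been carried out. Then Lemma A.3 and (11) give $\|x^k-y_j\|^2\le265\lambda_j^2\epsilon^2$. Hence

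$$\|x^k-w^*\|\le r_0:=33\lambda_j\epsilon.$$

Let $r_i=2^{-i}r_0$. From a point within $r_i$ of $w^*$, apply the method of $\mathsf P(\kappa',M)$ to $G'$ with accuracy parameter $\epsilon'=r_i/(20\nu)$. This is permitted by (13). The result has $\|G'\|\le r_{i+1}/\nu$, so by strong monotonicity it lies within $r_{i+1}$ of $w^*$.

Start at $x^k$ and make these calls for $i=0,1,\dots$ as long as $r_i/\nu>\rho$. The last output is an admissible $w^k$. Since $r_0/(\nu\rho)=66\sqrt{q(R+1)}$, there is at least one call and there are $O(\ln\kappa)$ calls. Each has $\epsilon'>\rho/20$.

All stages are therefore successful, and Lemma A.3 gives the residual $10\epsilon$.

*Counting.* One recursive call contributes at most

$$M\max\Big\{\frac{\kappa'}\kappa,\frac{\epsilon^2}{\epsilon'^2}\Big\}\le\frac{10(R+1)M}{Q}$$

to (12). The request for $v^k$ contributes at most $5(R+1)$. There are $960Q(R+1)$ steps in total, and $R+1=O(\ln\kappa)$. The sum in (12) is thus $O(M\ln^3\kappa+Q\ln^2\kappa)$. ∎

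## Appendix B. Proofs of Main Results

### B.1 Proof of Theorem 3.1

Take a cut $S$ attaining $\Lambda$ in (2). Put $\alpha_i=LD/\gamma(I_i)$ and $A=(\sum_i\alpha_i^2)^{1/2}$. These numbers are finite, and $\Lambda=n+A$. In (6), choose

$$W=\Lambda,\qquad w_i=1+\alpha_i^2/\Lambda.$$

This is admissible because $\sum_iw_i=n+A^2/\Lambda\le\Lambda$. Let $(u_1,\dots,u_n)$ be a uniformly random orthonormal frame, and let $G=G_n$.

Write $m(k)=|S\cap[k]|$, with $m(0)=0$. The *ideal answer* to the $k$-th query is $G_{m(k)}(z^k)$. Our oracle returns the ideal answer if it is within $\gamma_k$ of $G(z^k)$, and returns $G(z^k)$ otherwise. It is thus a valid oracle for every frame.

First run the method with ideal answers only, and denote its output by $z^{N+1}$. Consider the event

$$\mathcal A=\{\phi_i(z^k)=0\ \text{ for all }k\in[N+1]\text{ and all }m(k-1)<i\le n\}.$$

In this run, $z^k$ is a function of the method's random seed and of $u_1,\dots,u_{m(k-1)}$. Conditional on these, each later $u_i$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. Hence $\mathbb E\langle u_i,Pz^k\rangle^2\le4D^2/(d-n)$. Since $\phi_i(z^k)\ne0$ requires $\langle u_i,Pz^k\rangle>\tau$, and $\tau^2=D^2/(4\Lambda^3)$, Markov's inequality gives

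$$\mathbb P(\phi_i(z^k)\ne0)\le\frac{16\Lambda^3}{d-n}\le\frac1{2(N+1)^2}.$$

There are at most $(N+1)^2$ pairs $(i,k)$, so $\mathbb P(\mathcal A)\ge1/2$.

On $\mathcal A$, formula (6) gives $G(z^k)=G_{m(k-1)+1}(z^k)$. If $k\in S$, the ideal answer is therefore exact. If $k\in I_i$, then $m(k)=m(k-1)=i-1$, and the error of the ideal answer is

$$\frac L2\,\frac{\phi_{i-1}(z^k)}{\sqrt{w_i}}\le\frac{LD}{2\sqrt{\Lambda w_i}}\le\frac{LD}{2\alpha_i}\le\gamma_k.$$

By induction on $k$, the run against our oracle coincides with the ideal run on $\mathcal A$. Since $m(N)=n-1$, its output has $\phi_n(\hat z)=0$. Lemma A.1 gives $\|G(\hat z)\|\ge LD/(4\Lambda)$. By averaging, there is a fixed frame for which this happens with probability at least $1/2$ over the seed. ∎

### B.2 Proof of Theorem 4.1

Fix $\kappa\ge1$, put $\epsilon=LD/\kappa$, and consider the completed run of the scheme in Section 4.1. By Lemmas A.3–A.5 and Markov's inequality,

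$$\mathbb P\big(\|G(c_{R+1})\|>25\epsilon\big)\le\tfrac{100}{625}<\tfrac16.\tag{14}$$

For $j+\ell\le R$, the expected number of level-$\ell$ requests in stage $j$ is at most $12\cdot4^{R-j-\ell}$. Each has tolerance $\frac14\epsilon\sqrt{\omega_j\omega_\ell}\,2^{R-j-\ell}$. Since $4^R<4\kappa$, the expected total number of requests is at most $86\kappa$. Moreover,

$$\mathbb E\sum_i\Big(\frac{LD}{\delta^i}\Big)^p\le12(4\kappa)^p\sum_{j+\ell\le R}\frac{2^{(2-p)(R-j-\ell)}}{(\omega_j\omega_\ell)^{p/2}}\le192\,\kappa^{1+p/2}B^2,$$

where $B=\sum_{i=0}^R2^{-(2-p)i}\omega_i^{-p/2}$. By Jensen's inequality,

$$\mathbb E\mathcal L_p\le\kappa\Big(86+(192B^2)^{2/(2+p)}\Big).$$

Suppose that $\mathbb E\mathcal L_p\le\Lambda_p/6$. By Lemma A.2 and Markov's inequality, the run aborts with probability at most $1/6$. Together with (14), this gives $\mathcal E(\gamma)\le25LD/\kappa$. The same bound is trivial when $\kappa<1$, since the method can return $0$. It remains to choose the parameters.

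For $p=2$, take $\omega_i=1/(R+1)$. Then $B=(R+1)^2$ and $\mathbb E\mathcal L_2\le100(R+1)^2\kappa$. The choice

$$\kappa=\frac{\Lambda}{600(2+\log_4\Lambda)^2}$$

proves (4).

For $p<2$, take $\omega_i=1/((i+1)(i+2))$. Then $B$ is bounded in terms of $p$ alone, so $\mathbb E\mathcal L_p\le A_p\kappa$ for a constant $A_p$. The choice $\kappa=\Lambda_p/(6A_p)$ proves (5). ∎

### B.3 Proof of Proposition 4.2

By scaling, take $L=D=1$. For an integer $s\ge1$, let $\delta=2^{-s-3}$. The schedule consists of $s+1$ blocks separated by $s$ exact evaluations. Each block contains $\lceil\sqrt s/\delta\rceil$ evaluations of tolerance $\delta$.

A cut of finite value contains all the exact indices. It then either contains a whole block or has at least $s+1$ nonempty gaps. Hence $\Lambda\ge\sqrt s/\delta$. Also $\Lambda\le N+1$, so $\ln\Lambda=O(s)$.

Let $d=1$, and let $G(z)$ be $z-z^*$ clipped to $[-\delta,\delta]$. Draw $z^*$ uniformly from $\{2\delta i:i\in[2^{s+2}]\}$. Then $G\in\mathcal G_1(1,1)$, and the oracle may answer every inexact query with $0$. The inequality $|G(z)|<\delta$ holds only in the window $(z^*-\delta,z^*+\delta)$, and the possible windows are disjoint.

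Fix the method's seed. Until an exact query enters the window, every exact answer is $\pm\delta$. Among the exact queries and the output, the first point to enter the window therefore belongs to a fixed set of fewer than $2^{s+1}$ points. This set meets fewer than half of the windows. Averaging over the seed gives

$$\mathcal E(\gamma)\ge\delta\ge\sqrt s/\Lambda\ge c\sqrt{\ln\Lambda}/\Lambda.\qquad∎$$

### B.4 Proof of Theorem 4.3

Let $\kappa\ge16$ and $\ell=\ln\kappa$. Set

$$Q=\big\lceil e^{\sqrt{\ell\ln\ell}}\big\rceil,\qquad s=\big\lceil\sqrt{\ell/\ln\ell}\big\rceil,\qquad\bar\kappa=40Q^s.$$

Then $\kappa\le\bar\kappa\le\kappa\,e^{O(\sqrt{\ell\ln\ell})}$. Applying Lemma A.6 $s$ times gives $\mathsf P(\bar\kappa,M)$ with

$$M\le(C\ln^3\bar\kappa)^s(2200+sQ)=e^{O(\sqrt{\ell\ln\ell})}.$$

Use this method with $\epsilon=LD/\kappa$. Its residual is at most $10LD/\kappa$. By (12), its load satisfies

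$$\mathcal L_2\le M\bar\kappa+\kappa\sqrt M\le\kappa\,e^{C_1\sqrt{\ell\ln\ell}}$$

for an absolute constant $C_1$.

Now choose $\kappa=\frac12\Lambda\,e^{-C_1\sqrt{\ell_0\ln\ell_0}}$. If $\kappa\ge16$, then $\ell\le\ell_0$ and $\mathcal L_2\le\Lambda/2$. By Lemma A.2 the run does not abort. If $\kappa<16$, return $0$. In both cases the residual is at most $16LD/\kappa$, which is the claimed bound. ∎

### B.5 Proofs of Theorem 5.1 and Corollary 5.2

A cut with $n\le N$ gaps has $n-1$ elements, so one of the $n$ smallest tolerances lies in a gap. Its value is therefore at least $n+LD/\gamma_{(n)}$. This also holds for $n=N+1$, and so $\Lambda\ge\Lambda_-$.

Next, let $S$ contain the positions of the $m-1$ smallest tolerances. Each of its $m$ gaps has $\gamma(I)\ge\gamma_{(m)}$, which gives $\Lambda\le\Lambda_+$. In a monotone order, $S$ can be taken at one end of $[N]$. At most one gap is then nonempty, which gives $\Lambda\le\Lambda_-$.

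Consider a dyadic order and a cut with $n$ gaps. If $n\ge\Lambda_+/16$, its value is large enough. Otherwise $n<(N+1)/16$, and the gaps have total length at least $15N/16$. Call a gap long if $|I|\ge N/(4n)$. The other gaps have total length at most $N/4$, so the long gaps have total length at least $N/2$.

Let $I$ be long, and let $t$ be the power of two with $t\le|I|<2t$. Then $I$ contains a multiple of $t$. The rank $m$ of this index satisfies

$$m\le N/t\le2N/|I|\le8n<\Lambda_+/2.$$

By the definition of $\Lambda_+$, we have $LD\sqrt m/\gamma_{(m)}\ge\Lambda_+/2$. Hence

$$\Big(\frac{LD}{\gamma(I)}\Big)^2\ge\frac{\Lambda_+^2}{4m}\ge\frac{\Lambda_+^2|I|}{8N}.$$

The sum over the long gaps is at least $\Lambda_+^2/16$, so the cut has value at least $\Lambda_+/4$. This proves Theorem 5.1.

For Corollary 5.2(1), Theorem 3.1 gives $N+1\ge\Lambda\ge LD/(4\epsilon)$. Thus every integer $1\le m\le LD/(8\epsilon)$ satisfies $m\le N$ and

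$$\frac{LD\sqrt m}{\gamma_{(m)}}\ge\Lambda_+-m\ge\frac{LD}{8\epsilon}.$$

For a monotone schedule, use $\Lambda=\Lambda_-$ in the same way.

For Corollary 5.2(2), let $\kappa=LD/\epsilon$. Then $\Lambda_+\ge\kappa$, and the dyadic bound follows from Theorem 5.1 and (4). Taking $m=\lceil\kappa^{2/3}\rceil$ shows that $\Lambda_-\le3\kappa^{2/3}$. The monotone bound follows from Theorem 3.1. ∎

### B.6 Proof of Corollary 5.3

Part 1 follows from Theorem 3.1 and (5).

For part 2, choose $B>0$ with $\sum_kk^2\gamma_k^2\le B^2$. At most $N/4$ of the indices in $(N/2,N]$ have $\gamma_k>4BN^{-3/2}$. So at least $N/4$ of them have $\gamma_k\le4BN^{-3/2}$. A cut either contains all of the latter indices or leaves one of them in a gap. Hence

$$\Lambda_1(\gamma^N)\ge N\min\big\{\tfrac14,\ (LD/(4B))^{2/3}\big\}.$$

For part 3, we first show that $\Lambda=O(N^r)$. This is clear if $r=1$. If $r<1$, then $a+b(1-r)=r/2$. Let $t$ be the power of two with $N^{1-r}\le t<2N^{1-r}$, and cut at the multiples of $t$. There are at most $2N^r$ gaps, and each satisfies

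$$LD/\gamma(I)\le N^at^b\le2^bN^{r/2}.$$

Thus $\Lambda\le(2+2^{b+1/2})N^r$, and Theorem 3.1 gives the lower bound on $\mathcal E(\gamma^N)$.

Finally, let $p=1/b<2$. We show that $\Lambda_p=\Omega(N^r)$. A cut with $|S|\ge N/4$ has value at least $N/4$. For any other cut, the intervals $I_i'=I_i\cap(N/2,N]$ have total length at least $N/4$. Each nonempty $I_i'$ contains an index $k$ with $\pi(k)\ge|I_i'|/2$. Therefore

$$\sum_i\Big(\frac{LD}{\gamma(I_i)}\Big)^p\ge\Big(\frac N2\Big)^{a/b}\sum_i\frac{|I_i'|}2\ge\frac N8\Big(\frac N2\Big)^{a/b}.$$

Raising this to the power $2/(2+p)=2b/(1+2b)$ gives a quantity of order $N^{(2a+2b)/(1+2b)}\ge N^r$. The upper bound on $\mathcal E(\gamma^N)$ now follows from (5). ∎
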